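# A Counting Proof of Asymptotic Optimality for Universal Waveform Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thornton, Buehrer, Dhillon and Martone proposed a waveform selection algorithm that combines Lempel-Ziv parsing, context-tree weighting (CTW) and dynamic programming. Their main theorem states that it attains the optimal average cost almost surely in a Markov scene of finite, unknown order. Their proof passes through cumulative redundancy bounds and relies on the analysis of the active Lempel-Ziv algorithm by Farias, Moallemi, Van Roy and Weissman. We give a short, self-contained proof based on visit counts. Up to time $T$, every sufficiently long context whose count exceeds a fixed power of $\log T$ recommends only optimal waveforms. The other contexts take up little time, because exploration gives each step a chance of halving the current count. The proof also weakens the condition on the exploration rates to one that does not depend on the scene.

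## I. Introduction and Prior Work

### A. Waveform Selection in Scenes of Unknown Memory

A tracking radar that chooses its waveforms online seldom knows how far back the memory of its scene extends. Thornton *et al.* [1] address this by parsing the record of measurements and waveforms into phrases, and storing a transition estimate and a cost-to-go estimate at each node of the resulting tree. The tree never stops growing, so the radar keeps reaching nodes about which it knows almost nothing. A convergence proof must therefore answer two questions:

1. Which nodes can be trusted to recommend an optimal waveform?
2. How much time does the radar spend at the other nodes?

We answer both in terms of the number of times a node has been visited.

### B. Source-Coding Approaches to Convergence

The closest earlier proof is that of Farias *et al.* [2], for the same algorithm without weighting. It bounds the cumulative redundancy of the estimator, and converts this into a bound on how often the estimate in use is inaccurate. A further lemma transfers the bound from the traversed path to the subtree of depth $\bar K$ below the current node, where $\bar K\ge1$ depends on the scene. A dynamic programming lemma then yields optimal actions.

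The transfer requires exploration rates of at least a constant times $(\log k)^{-b}$, for some $b<1/\bar K$. The proof in [1] follows this route, invokes the transfer lemma [2, Lemma 4], and finishes by splitting time into blocks.

### C. Sampling Approaches to Planning

Several ideas used below are known. Trusting a state once its count passes a threshold goes back at least to Kearns and Singh [3]. Induction on depth, using the fact that children of well-sampled nodes are well sampled, is familiar from Monte Carlo tree search [4], [5]. Our contraction step is the one in [2, Lemma 1], and the bound on the number of phrases is due to Lempel and Ziv [6].

We treat CTW [7] as a Bayes estimator and compare it with empirical frequencies, in the manner of Diaconis and Freedman [8]. Counting halvings is a standard device in the analysis of randomized selection and sorting [9]. The final telescoping argument is a discounted form of Mandl's martingale method [10].

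### D. Our Contributions

- We prove the main theorem of [1] without using any lemma of [1] or [2]. The cumulative redundancy analysis, the transfer lemma and the block argument are no longer needed. The step that makes this possible is Lemma 4, which we have not seen used for these algorithms.
- We allow all non-increasing rates $\alpha_k\to0$ with $\alpha_k\log k/\log\log k\to\infty$. This includes the rates admitted through [2], whatever the value of $\bar K$. Remark 3 shows that some lower bound on exploration is necessary.

### E. Notation

Logarithms are natural unless a base is shown. Throughout, $T$ is a time horizon and $L=\log T$. Constants in $O(\cdot)$ may depend on the scene and on the parameters of the algorithm, but not on $T$.

## II. Problem Formulation

At step $k$ the radar observes $y_k\in\mathcal Y$, transmits $w_k\in\mathcal W$, and pays $g_k=g(y_k,w_k,y_{k+1})$, where $|g|\le g_{\max}$. Both alphabets are finite. We take $|\mathcal W|\ge2$; with a single waveform, only the telescoping argument in the proof of Theorem 1 is needed. Put
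$$\mathcal F_k=\sigma(y_1,w_1,\dots,y_k),\qquad \mathcal G_k=\sigma(y_1,w_1,\dots,y_k,w_k).$$

**Definition 1 (Context).** A *context* of length $|v|=\ell\ge1$ is a string $v=y_1w_1\cdots w_{\ell-1}y_\ell$. Its *children* are the contexts $vwy$. We write $g(v,w,y)$ for $g(y_\ell,w,y)$.

The following are the assumptions under which the analysis in [1] is carried out. As there, the measurements stand in for the state of the scene.

**Assumption 1.** There are an integer $U\ge1$ and a kernel $P$, both unknown to the radar, such that
$$\mathbb P(y_{k+1}=y\mid\mathcal G_k)=P(y\mid s_k,w_k),\qquad k\ge U,$$
where the *state* is $s_k=y_{k-U+1}w_{k-U+1}\cdots y_k$.

**Assumption 2.** The optimal average cost
$$\lambda^*=\inf_\mu\ \limsup_{T\to\infty}\ \mathbb E_\mu\Big[\frac1T\sum_{k\le T}g_k\Big],$$
with the infimum over all policies, is the same for every initial state.

**Assumption 3.** The weighting depth $D$ of the algorithm is finite, and $D\ge U$.

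A function of the state is applied to a longer context through its suffix of length $U$. For $\beta\in(0,1)$, the optimal discounted cost $J_\beta$ satisfies
$$J_\beta(s)=\min_wQ_\beta(s,w),\qquad Q_\beta(s,w)=\sum_yP(y\mid s,w)\,[\,g(s,w,y)+\beta J_\beta(swy)\,].$$
A classical fact makes precise the requirement in [1] that the discount factor be near one.

**Proposition 1 (Blackwell [11]).** *There is $\gamma_0\in(0,1)$ such that the sets $\mathcal W^*(s)=\{w:Q_\beta(s,w)=J_\beta(s)\}$ do not depend on $\beta\in(\gamma_0,1)$. Moreover, $(1-\beta)J_\beta(s)\to\lambda^*$ as $\beta\uparrow1$, for every $s$.*

*Proof.* For each $\beta$, one of the finitely many deterministic stationary policies is optimal from all states. Their discounted costs are rational in $\beta$, and a rational function has constant sign, possibly zero, just to the left of $1$. Hence one such policy $\mu$ is optimal for all $\beta$ near $1$. Each $Q_\beta(s,w)-J_\beta(s)$ is then rational near $1$, which gives the first claim.

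For a bounded sequence, the limit points of the Abel means lie between the lower and upper limits of the Cesàro means. Apply this to expected costs. It shows that $(1-\beta)J_\beta(s)$ tends to the average cost of the finite Markov chain induced by $\mu$, and that no policy has a smaller upper average cost. ∎

## III. Universal Waveform Selection Approach

We restate Algorithm 1 of [1]. Its printed pseudocode has a few index slips, for example in the start time of the next phrase and in the cost-to-go update. We resolve them as in [2], from which it is adapted. Write
$$\hat Q(v,w)=\sum_y\hat P(y\mid v,w)\,[\,g(v,w,y)+\gamma\hat J(vwy)\,].$$

> **Algorithm 1.** Input: a discount factor $\gamma$ and exploration rates $\{\alpha_k\}$.
>
> Start with $N\equiv0$, $\hat J\equiv0$, $\hat P$ uniform and $\tau=1$. At each step $k$, observe $y_k$ and form the context $v_k=y_\tau w_\tau\cdots y_k$.
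>
> - If $N(v_k)>0$, the context is *known*. With probability $\alpha_k$, draw $w_k$ uniformly. Otherwise let $w_k$ minimize $\hat Q(v_k,\cdot)$.
> - If $N(v_k)=0$, the *phrase* ends. Draw $w_k$ uniformly. For $u=k,k-1,\dots,\tau$ in turn:
>   1. increase $N(v_u)$ by one;
>   2. if $u>\tau$, recompute $\hat P(\cdot\mid v_{u-1},w_{u-1})$;
>   3. set $\hat J(v_u)=\min_w\hat Q(v_u,w)$.
>
>   Then set $\tau=k+1$.

The tables *at time $k$*, such as $N_k$, are those in force when $w_k$ is chosen. They are constant during a phrase. At every time, each known context $v$ satisfies
$$N(v)=1+\sum_{w,y}N(vwy),\qquad \hat J(v)=\min_w\hat Q(v,w).\tag{1}$$
The first identity holds because every visit to $v$ but the first continues to a child. The second holds because $\hat Q(v,\cdot)$ changes only in a backward pass through $v$, and does so before $\hat J(v)$ is reset.

Put $B=g_{\max}/(1-\gamma)$. By induction $|\hat J|,|\hat Q|\le B$, and the same bound holds for $J_\gamma$ and $Q_\gamma$.

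The weighting step of [1] can be carried out in the phrase tree itself, or in a suffix tree as in [7]. We cover both.

**Definition 2 (Weighted estimates).** For $|v|<D$, the estimate $\hat P(\cdot\mid v,w)$ may be any probability vector computed from the record. For $|v|\ge D$, one of the following rules is used. Each rule assigns a *cell* $z$ to the pair $(v,w)$, and a cell $z_j$ to certain steps $j$. In the backward pass at step $k$, let
$$n(z,y)=\#\{j<k:z_j=z,\ y_{j+1}=y\},\qquad n(z)=\sum_yn(z,y).$$

*Rule A (phrase tree).* Weighting stops at depth $D$, and from there on the Krichevsky-Trofimov (KT) estimate is used:
$$\hat P(y\mid v,w)=\frac{n(z,y)+1/2}{n(z)+|\mathcal Y|/2}.$$
Here $z=vw$, and $z_j=v_jw_j$ whenever $v_j$ is known and $|v_j|\ge D$. Thus $n(z,y)=N(vwy)$ when the estimate is recomputed.

*Rule B (suffix tree).* Regard each pair in $\mathcal Y\times\mathcal W$ as one symbol. The cell $z$ consists of the last $D$ symbols of $vw$. For $j\ge D$, the cell $z_j$ consists of the last $D$ symbols of $y_1w_1\cdots y_jw_j$. For a string $a$ of at most $D$ symbols, let $n(a,y)$ be the sum of $n(z,y)$ over the cells ending in $a$, and put
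$$P^a_{\rm KT}=\int\prod_yp(y)^{n(a,y)}\,\mathrm{Dir}_{1/2}(dp),\qquad
P^a=\begin{cases}\tfrac12P^a_{\rm KT}+\tfrac12\prod_{\sigma\in\mathcal Y\times\mathcal W}P^{\sigma a},&|a|<D,\\[2pt] P^a_{\rm KT},&|a|=D.\end{cases}$$
Here $\mathrm{Dir}_{1/2}$ is the Dirichlet law with all parameters $1/2$. The estimate $\hat P(y\mid v,w)$ is the CTW conditional probability, that is, the factor by which $P^{\emptyset}$ changes when $n(z,y)$ is increased by one.

We need only one deterministic property of these rules. Let $f_z(y)=n(z,y)/n(z)$, with $f_z$ uniform if $n(z)=0$.

**Lemma 1 (Estimates follow frequencies).** *There is a sequence $\eta_T\to0$ with the following property. If $\hat P(\cdot\mid v,w)$ is recomputed at a step $k\le T$, with $|v|\ge D$ and $n(z)\ge L^3$, then $\|\hat P(\cdot\mid v,w)-f_z\|_1\le\eta_T$.*

*Proof.* Under Rule A the distance is at most $|\mathcal Y|/n(z)$.

Under Rule B, let $\theta=(\theta_x)$ range over families of probability vectors on $\mathcal Y$, one for each of the finitely many cells $x$. This space has a fixed dimension $d$. Let $\nu$ be its uniform probability measure, and put $\Lambda(\theta)=\prod_{x,y}\theta_x(y)^{n(x,y)}$.

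Unrolling the recursion gives $P^\emptyset=\int\Lambda\,d\pi$ for the following prior $\pi$. Starting at the root, each internal node stops or splits with equal probability, and leaves stop. Each stopped node gives one independent Dirichlet vector to all the cells below it. Hence $\hat P(\cdot\mid v,w)$ is the posterior mean of $\theta_z$.

All internal nodes split with positive probability, and the Dirichlet density is bounded below. So $\pi\ge c\nu$ for a constant $c>0$. The points $(1-1/T)f+\theta/T$ form a set of $\nu$-measure $T^{-d}$. On this set $\Lambda\ge(1-1/T)^T\Lambda(f)\ge\Lambda(f)/4$, for $T\ge2$. Therefore
$$\int\Lambda\,d\pi\ge \tfrac c4\,T^{-d}\Lambda(f).$$
If $\|\theta_z-f_z\|_1>L^{-1/2}$, then Pinsker's inequality $D_{\rm KL}(p\|q)\ge\frac12\|p-q\|_1^2$ gives
$$\Lambda(\theta)=\Lambda(f)\exp\Big(-\sum_xn(x)D_{\rm KL}(f_x\|\theta_x)\Big)\le\Lambda(f)\,e^{-L^2/2}.$$
The posterior mean is thus within $L^{-1/2}+(8/c)\,e^{dL-L^2/2}$ of $f_z$, and this tends to zero. ∎

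### A. Asymptotic Analysis

From now on, fix $\gamma\in(\gamma_0,1)$ and suppose that
$$\alpha_k\downarrow0,\qquad \frac{\alpha_k\log k}{\log\log k}\to\infty.\tag{2}$$

Our probabilistic tool is the Azuma-Hoeffding bound along selected steps. A *test* consists of a filtration $(\mathcal H_j)$, selectors $I_j\in\{0,1\}$ that are $\mathcal H_j$-measurable, and outcomes $X_j\in[0,1]$ that are $\mathcal H_{j+1}$-measurable. Put
$$n_r=\sum_{j\le r}I_j,\qquad S_r=\sum_{j\le r}I_j\big(X_j-\mathbb E[X_j\mid\mathcal H_j]\big).$$

**Lemma 2 (Uniform deviation bound).** *Suppose $O(T)$ tests are specified for each $T$. Almost surely, for all large $T$, each of them satisfies $|S_r|\le2\sqrt{n_rL}$ for all $r\le T$.*

*Proof.* Hoeffding's lemma [12] states that $\mathbb E\,e^{t(X-\mathbb EX)}\le e^{t^2/8}$ for $X\in[0,1]$. Applied conditionally, it shows that $\exp(tS_r-t^2n_r/8)$ is a supermartingale. For $n\ge1$, Markov's inequality with $t=\pm8\sqrt{L/n}$ gives
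$$\mathbb P\big(n_r=n,\ |S_r|>2\sqrt{nL}\big)\le2T^{-8}.$$
Sum over the $O(T^3)$ choices of test, $r$ and $n$, and apply the Borel-Cantelli lemma. ∎

Let $\Delta$ be the least positive value of $Q_\gamma(s,w)-J_\gamma(s)$, or $1$ if there is none. Fix an integer $H\ge1$ with $4B\gamma^H<\Delta$, and put $M=L^{H+3}$.

**Definition 3 (Trusted step).** A step $k\le T$ is *trusted* if $|v_k|\ge D$ and $N_k(v_k)\ge M$.

**Lemma 3 (Trusted steps are optimal).** *Almost surely, for all large $T$ and every trusted step $k\le T$, all minimizers of $\hat Q(v_k,\cdot)$ at time $k$ lie in $\mathcal W^*(s_k)$.*

*Proof.* Apply Lemma 2 to the following tests, for all $i\le T$, $w\in\mathcal W$ and $y\in\mathcal Y$:

- (a) $\mathcal H_j=\mathcal F_j$, $\ I_j=\mathbf 1\{j>i,\ v_j=v_i\}$, $\ X_j=\mathbf 1\{w_j=w,\ y_{j+1}=y\}$;
- (b) $\mathcal H_j=\mathcal G_j$, $\ I_j=\mathbf 1\{j\ge i,\ z_j\text{ and }z_i\text{ are defined and equal}\}$, $\ X_j=\mathbf 1\{y_{j+1}=y\}$.

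The rest of the argument is deterministic. Take $T$ large, and consider the tables at any time $k\le T$. Let $v$ be any context with $|v|\ge D$ and $N(v)\ge L^4$.

*The possible children of $v$ have large counts.* Let $\kappa$ be the least positive entry of $P$, divided by $|\mathcal W|$. Suppose $P(y\mid v,w)>0$. Use test (a), with $i$ the first visit to $v$ and $r$ the end of the last completed phrase. It selects $n=N(v)-1\ge L^3$ steps. Their outcomes sum to $N(vwy)$, and each has conditional mean at least $\kappa\alpha_T$. By (2) we have $\kappa\alpha_T\ge4/L$, so
$$N(vwy)\ge n\Big(\kappa\alpha_T-2\sqrt{L/n}\Big)\ge\frac{2n}{L}\ge\frac{N(v)}L.\tag{3}$$

*The estimates at $v$ are accurate.* Fix $w$, and let $z$ be the cell of $(v,w)$. Let $k'$ be the last step at which $\hat P(\cdot\mid v,w)$ was recomputed. Every transition counted in $N(vwy)$ was by then counted in $n(z,y)$, so (3) gives $n(z)\ge L^3$ at that step.

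Use test (b), with $i$ the first step having cell $z$ and $r=k'-1$. Since $D\ge U$, each selected outcome has conditional mean $P(y\mid v,w)$. Hence $|f_z(y)-P(y\mid v,w)|\le2/L$ for every $y$, and Lemma 1 gives
$$\|\hat P(\cdot\mid v,w)-P(\cdot\mid v,w)\|_1\le\varepsilon_T:=\eta_T+2|\mathcal Y|/L.\tag{4}$$

*The errors contract.* For $h\ge0$, let $e_h$ be the largest value of $|\hat Q(v,w)-Q_\gamma(v,w)|$ over all $w$ and all $v$ with $|v|\ge D$ and $N(v)\ge L^{h+3}$. Put $e_h=0$ if there is no such $v$. Clearly $e_0\le2B$. For $h\ge1$ and such a $v$, write
$$\begin{aligned}\hat Q(v,w)-Q_\gamma(v,w)={}&\sum_y(\hat P-P)(y\mid v,w)\,[\,g(v,w,y)+\gamma\hat J(vwy)\,]\\&+\gamma\sum_yP(y\mid v,w)\,[\,\hat J(vwy)-J_\gamma(vwy)\,].\end{aligned}$$
By (4), the first sum is at most $B\varepsilon_T$ in absolute value. By (3), every child with positive weight in the second sum has count at least $L^{h+2}$. By (1), such a child satisfies $|\hat J-J_\gamma|\le e_{h-1}$. Thus $e_h\le B\varepsilon_T+\gamma e_{h-1}$, and for large $T$,
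$$e_H\le\frac{B\varepsilon_T}{1-\gamma}+2B\gamma^H<\frac\Delta2.$$
At a trusted step, any minimizer $w$ of $\hat Q(v_k,\cdot)$ therefore has $Q_\gamma(s_k,w)-J_\gamma(s_k)\le2e_H<\Delta$. So $w\in\mathcal W^*(s_k)$. ∎

**Lemma 4 (Almost all steps are trusted).** *Almost surely, the number of steps $k\le T$ that are not trusted is*
$$O\Big(\frac{T\log L}{\alpha_TL}\Big)=o(T).$$

*Proof.* Let $c(T)$ be the number of phrases begun by step $T$, and put $A=|\mathcal Y||\mathcal W|$. Completed phrases are distinct contexts, so at most $2\sqrt T$ of them have length at most $\frac12\log_AT$. At most $2T/\log_AT$ are longer. Hence $c(T)=O(T/L)$.

Each phrase has at most $D$ steps at which the context is unknown or shorter than $D$. The remaining untrusted steps are all selected by the test
$$\mathcal H_j=\mathcal F_j,\qquad I_j=\mathbf 1\{1\le N_j(v_j)<M\},\qquad X_j=\mathbf 1\{N_j(v_jw_jy_{j+1})\le\tfrac12N_j(v_j)\}.$$

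At a selected step, (1) and $|\mathcal W|\ge2$ provide a waveform $w$ with $\sum_yN_j(v_jwy)\le\frac12N_j(v_j)$. Transmitting it forces $X_j=1$, whatever measurement follows. So $\mathbb E[X_j\mid\mathcal F_j]\ge\alpha_T/|\mathcal W|$ at every selected step $j\le T$.

On the other hand, the count of the current context decreases along a phrase, by (1). It can be halved at most $1+\log_2M$ times while it lies in $[1,M)$. Lemma 2 now gives, for all large $T$,
$$\frac{\alpha_T}{|\mathcal W|}\sum_{j\le T}I_j\ \le\ \sum_{j\le T}I_jX_j+2\sqrt{TL}\ \le\ c(T)(1+\log_2M)+2\sqrt{TL}.$$
The right side is $O(T\log L/L)$. Divide by $\alpha_T$ and use (2). ∎

**Theorem 1 (Asymptotic Optimality).** *Let Assumptions 1–3 hold, let $\gamma\in(\gamma_0,1)$, and let the exploration rates satisfy (2). Under either weighting rule and from any initial state, Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac1T\sum_{k=1}^Tg(y_k,w_k,y_{k+1})=\lambda^*\qquad\text{almost surely.}$$

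*Proof.* For $k\ge U$, let $p_k=\mathbb P(w_k\notin\mathcal W^*(s_k)\mid\mathcal F_k)$. By Lemma 3, $p_k\le\alpha_k$ at all trusted steps once $T$ is large. By Lemma 4 and $\alpha_k\to0$, it follows that $\sum_{k=U}^Tp_k=o(T)$ almost surely.

Fix any $\beta\in(\gamma_0,1)$, and consider the bounded variables
$$\xi_k=g_k+\beta J_\beta(s_{k+1})-J_\beta(s_k).$$
We have $\mathbb E[\xi_k\mid\mathcal G_k]=Q_\beta(s_k,w_k)-J_\beta(s_k)$. By Proposition 1, this vanishes when $w_k\in\mathcal W^*(s_k)$. Hence
$$0\le\mathbb E[\xi_k\mid\mathcal F_k]\le\frac{2g_{\max}}{1-\beta}\,p_k.$$
Lemma 2, applied to $\xi_k$ rescaled to $[0,1]$, now gives $\sum_{k=U}^T\xi_k=o(T)$ almost surely. This sum telescopes:
$$\sum_{k=U}^T\xi_k=\sum_{k=U}^T\big[\,g_k-(1-\beta)J_\beta(s_k)\,\big]+\beta\big[J_\beta(s_{T+1})-J_\beta(s_U)\big].$$
Consequently, almost surely,
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{k=1}^Tg_k-\lambda^*\Big|\le\max_s\big|(1-\beta)J_\beta(s)-\lambda^*\big|.$$
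The left side does not depend on $\beta$. Let $\beta\uparrow1$ along a sequence and apply Proposition 1. ∎

**Remark 1.** By bounded convergence, the expected average cost also tends to $\lambda^*$. Rule A includes the active Lempel-Ziv algorithm of [2], which uses the KT estimate at every depth. In that case one takes $D=U$ in the analysis, and the radar needs no bound on $U$.

**Remark 2.** Choose rates with $\alpha_k=\sqrt{\log\log k/\log k}$ for large $k$. Lemmas 3 and 4, together with Lemma 2 for the outcomes $\mathbf 1\{w_k\notin\mathcal W^*(s_k)\}$, show that the fraction of suboptimal waveforms up to step $T$ is almost surely $O(\sqrt{\log\log T/\log T})$.

**Remark 3.** The statement in [1] lists no condition on the rates, and its proof inherits one from [2]. A lower bound cannot be omitted, as the following scene shows.

Let $\mathcal Y=\mathcal W=\{0,1\}$ and $y_{k+1}=w_k$. Waveform $0$ costs $0$. Waveform $1$ costs $+1$ if $y_k=0$ and $-1$ if $y_k=1$. Then $\lambda^*=-1$, and $\hat J\le0$ at all times by induction. If $\alpha_1<1$ and $\sum_k\alpha_k<\infty$, then with positive probability no exploration coin ever succeeds. Condition on this event.

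Suppose inductively that all known contexts are constant strings. At a known all-zero context, $\hat Q(v,0)\le0<1=\hat Q(v,1)$. At a known all-one context, $\hat Q(v,1)\le-1<0=\hat Q(v,0)$. So the next phrase is constant as well.

The uniform waveform that ends each phrase makes the types of later phrases independent and fair, and the $j$th phrase of each type has length $j$. Each type therefore occupies half of the time in the limit, and the average cost tends to $-1/2$.

## IV. Conclusion and Future Directions

We have derived the optimality theorem of [1] from two properties of visit counts. A large count loses at most a factor $\log T$ on passing to any possible child, so the Bellman contraction can be iterated below it. A small count is halved with probability at least $\alpha_T/|\mathcal W|$ at each step, so the phrase soon ends.

The estimator enters only through Lemma 1, and any other estimator on the same cells that satisfies this lemma inherits the theorem. We have not determined the fastest admissible decay of the exploration rates. Remark 3 excludes summable rates, and the range between these and (2) is left open.

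## References

[1] C. E. Thornton, R. M. Buehrer, H. S. Dhillon, and A. F. Martone, "Universal learning waveform selection strategies for adaptive target tracking," arXiv:2202.05294, 2022.

[2] V. F. Farias, C. C. Moallemi, B. Van Roy, and T. Weissman, "Universal reinforcement learning," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2441–2454, 2010.

[3] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, pp. 209–232, 2002.

[4] L. Kocsis and C. Szepesvári, "Bandit based Monte-Carlo planning," in *Proc. ECML*, 2006.

[5] Z. Feldman and C. Domshlak, "On MABs and separation of concerns in Monte-Carlo planning for MDPs," in *Proc. ICAPS*, 2014.

[6] A. Lempel and J. Ziv, "On the complexity of finite sequences," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, pp. 75–81, 1976.

[7] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 653–664, 1995.

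[8] P. Diaconis and D. Freedman, "On the uniform consistency of Bayes estimates for multinomial probabilities," *Ann. Statist.*, vol. 18, no. 3, pp. 1317–1327, 1990.

[9] R. Motwani and P. Raghavan, *Randomized Algorithms*. Cambridge University Press, 1995.

[10] P. Mandl, "Estimation and control in Markov chains," *Adv. Appl. Probab.*, vol. 6, no. 1, pp. 40–60, 1974.

[11] D. Blackwell, "Discrete dynamic programming," *Ann. Math. Statist.*, vol. 33, no. 2, pp. 719–726, 1962.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
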